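# A Worst-Case Barrier to Minimum-Norm Solutions for Overrelaxed Block Column-Action Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Block column-action methods converge to a least squares solution, but in general not to the one of minimum norm. We ask whether this can be repaired by varying the relaxation parameters, reordering the blocks or skipping updates. For every $\varepsilon\in(0,1/2]$ we construct one consistent system on which block SOR, started at zero, fails to converge to the minimum-norm solution for every order and every sequence of parameters in $[0,2-\varepsilon]$. The parameters may depend on the matrix and the data. The size and condition number of the system are polynomial in $1/\varepsilon$, and the relative error after $L$ block updates is at least $\varepsilon^{O(1)}L^{-2}$. The exponent 2 is optimal, and the system must depend on $\varepsilon$. The same error bound holds for block Kaczmarz as a least squares solver.

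**Keywords** Block-iteration · Column-action · Kaczmarz · Overrelaxation · Minimum-norm solution · Lower bound

**Mathematics Subject Classification** 65F10 · 65F20

## 1 Introduction

Tomography with few projections leads to underdetermined systems, so it matters which solution an iterative method selects. Elfving, Hansen and Nikazad [5] analyzed block-column iteration for

$$Ax\approx b,\qquad A=(A_1\ \cdots\ A_q)\in\mathbb R^{m\times n}.$$

With weight matrices $M_i$, they proved convergence to a least squares solution for relaxation parameters $\omega_i\in(\varepsilon,(2-\varepsilon)/\|A_iM_iA_i^T\|)$. They also noted that the limit need not be the minimum-norm solution $x^\dagger=A^\dagger b$.

To treat loping and flagging in the SOR case, they let the parameters vary from cycle to cycle and allowed them to vanish. This gives much freedom: the blocks can be visited in any order, each time with a new parameter. We study whether that freedom suffices to reach $x^\dagger$.

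There are reasons to expect that it does. By the theorem of Censor, Eggermont and Gordon [4], applied to $A^T$, strong underrelaxation brings the limit arbitrarily close to $x^\dagger$ when each block has orthonormal columns. Moreover, there are infinitely many parameters with which to remove a finite-dimensional error. Nevertheless, we show that for each $\varepsilon$ there is a system on which no parameters in $[0,2-\varepsilon]$ succeed.

The closest lower bounds that we know concern incremental gradient methods. Safran and Shamir [9] treat the cyclic order. Rajput, Lee and Papailiopoulos [8] allow an arbitrary permutation in each cycle and prove an error of order at least $1/K$ after $K$ cycles. Both assume a constant step size, and variable steps are left open in [8]. Their components are general convex quadratics. For projections a bound of order $1/K$ is false once the parameters may vary, as Proposition 5 shows.

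The exponent 2 is related to the barrier of Sheng [12] and Suzuki [14] for splitting methods with positive time steps. Beauchard, Busnot Laurent and Marbach [2] explain that barrier by a quadratic drift of fixed sign, and we use this idea in Section 3.1. However, an update is a forward time step only when $\omega<1$. An overrelaxed update reverses signs, and Proposition 6 shows that this can destroy the obstruction. The main task is therefore to control overrelaxation. We do so by coupling the drift to a second system in which an overrelaxed update cannot be concealed.

Section 2 relates the column iteration to a row iteration. Section 3 constructs two auxiliary systems, and Section 4 combines them to prove the lower bound. Section 5 treats sharpness. A boundedness estimate is proved in Appendix A.

We write $|\cdot|$ for the norm in a Euclidean space, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The range and null space are $\mathcal R(\cdot)$ and $\mathcal N(\cdot)$. In Sections 3 and 4 we fix $\varepsilon\in(0,1/2]$. There $C$ denotes positive numbers that depend only on $\varepsilon$ and are bounded by a fixed power of $1/\varepsilon$.

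## 2 Column Iteration and the Transposed Row Iteration

Throughout, each block has orthonormal columns. The SOR weights $M_i=(A_i^TA_i)^\dagger$ are then identity matrices, and $P_i=A_iA_i^T$ is an orthogonal projector. A *schedule* is a sequence of pairs $(i_k,\omega_k)$. Skipped updates may be omitted from it.

> **Algorithm: Block-Column SOR with an Arbitrary Schedule**
>
> Set $x^0=0$ and $r^0=b$.
> For $k=1,2,\ldots$
>   $d=\omega_kA_{i_k}^Tr^{k-1}$
>   Obtain $x^k$ by adding $d$ to block $i_k$ of $x^{k-1}$
>   $r^k=r^{k-1}-A_{i_k}d$
> End

This includes the SOR versions of Algorithms BCI, BCI-L and BCI-F of [5]. For a schedule of length $L$, put $T_k=I-\omega_kP_{i_k}$ and $T=T_L\cdots T_1$. Then $r^L=Tb$ and $x^L=Gb$, where the matrix $G$ satisfies $AG=I-T$.

**Proposition 1** *Let $\beta\in\mathbb R^n$, $p_i=A_i\beta_i$ and $F_{i,\omega}(y)=y+\omega(p_i-P_iy)$. Then*

$$G^T\beta=F_{i_1,\omega_1}\circ\cdots\circ F_{i_L,\omega_L}(0).\tag{1}$$

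*Proof* We have $\beta^Tx^L=\sum_k\omega_kp_{i_k}^TT_{k-1}\cdots T_1b$. Hence $G^T\beta=\sum_k\omega_kT_1\cdots T_{k-1}p_{i_k}$, which is the right-hand side of (1). ∎

Thus $G^T\beta=y_0$, where

$$y_L=0,\qquad y_{k-1}=F_{i_k,\omega_k}(y_k).\tag{2}$$

This is block Kaczmarz for $A^Ty\approx\beta$, with the schedule read backwards.

It is convenient to construct the row iteration first. A *model* is a family $(P_i,p_i)$ of orthogonal projectors and vectors in a Euclidean space such that

$$p_i\in\mathcal R(P_i),\qquad \sum_ip_i=0,\qquad \sum_iP_i\ \text{is nonsingular}.$$

Direct sums of models are models. We allow $P_i=0$ in a summand. A family of affine subspaces gives a model if the sum of the squared distances to them has a unique minimizer and we take that minimizer as the origin.

Given a model, let $A_i$ be an orthonormal basis of $\mathcal R(P_i)$ and put $\beta_i=A_i^Tp_i$. Then $A$ has full row rank and $A\beta=0$. Consequently $y_0=(G-A^\dagger)^T\beta$ and $T=A(A^\dagger-G)$, so

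$$\zeta:=\max\{|y_0|,\|T\|\}\le\max\{|\beta|,\|A\|\}\,\|G-A^\dagger\|_F.\tag{3}$$

We also need a known type of boundedness result; see Meshulam [7], Güntürk and Thao [6], and Bauschke and Tung [1]. Appendix A proves it in the following form.

**Proposition 2** *Let $P_1,\ldots,P_q$ be orthogonal projectors such that every nonzero eigenvalue of every sum $\sum_{i\in J}P_i$ is at least $\mu\in(0,1]$. Let $\varepsilon\in(0,1]$. Starting from $\bar y$, apply any sequence of updates*

$$y\leftarrow y+\omega(f-P_iy),\qquad 0\le\omega\le2-\varepsilon,\quad f\in\mathcal R(P_i),\quad |f|\le1,$$

*where $i$, $\omega$ and $f$ may change at each step. Then $|y|\le|\bar y|+K_q$. For fixed $q$, the constant $K_q$ is polynomial in $1/(\mu\varepsilon)$ and independent of the dimension.*

## 3 Two Auxiliary Systems

### 3.1 A System That Accumulates Imbalance

Identify $\mathbb R^2$ with the complex plane. Let $v_1,v_2,v_3$ be the cube roots of unity, and let $n_i$ be $v_i$ rotated by a right angle. The unknown is $y=(u,w,z,a)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^2\times\mathbb R$. For $\delta>0$, block $i$ consists of the five scalar equations

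$$u=v_i,\qquad v_i\cdot w=1,\qquad n_i\cdot(w+\delta z)=0,\qquad a+\delta\,v_i\cdot z=0.$$

Their normals are mutually orthogonal. The vectors $p_i=(v_i,v_i,0,0)$ sum to zero, and the homogeneous equations of the three blocks together force $y=0$. We call this the *triangle model*.

An update with $\omega=1-e^{-t}$ is the flow of $\dot y=p_i-P_iy$ for time $t$. Put $\lambda=1/(1+\delta^2)$.

**Proposition 3** *There are an absolute constant $\delta>0$, with $\lambda\ge5/7$, and a polynomial $V$, with $V(0)=0$, such that along each of the three flows*

$$\dot V+\lambda V\le-|u|^2/300\qquad\text{whenever }|u|\le5/4.\tag{4}$$

*Proof* Put $D=w-u$, $Z=z/\delta$, $\alpha=a/\delta^2$ and $\xi=(u,D,Z,\alpha)$. Fix a block and drop its index. The flow is

$$\dot u=v-u,\qquad \dot D=-D+O(\delta^2|\xi|),$$
$$\dot Z=-\bigl(n\cdot(u+D)\bigr)n+O(\delta^2|\xi|),\qquad \dot\alpha=-\lambda(\alpha+v\cdot Z).$$

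With $\Phi(u)=\operatorname{Re}u^3$, define

$$V=(\alpha+\lambda Z\cdot u)-\frac{\Phi(u)}{44}+2|D|^2-\frac{|Z|^2}{16}+\frac{\alpha^2}{128}.$$

Let $\chi=v\cdot u$ and $\psi=n\cdot u$. Then $\Phi=\chi^3-3\chi\psi^2$, $\dot\chi=1-\chi$ and $\dot\psi=-\psi$. For $|u|\le5/4$ it follows that

$$\dot\Phi+\Phi=\chi^2(3-2\chi)-\psi^2(3-6\chi)\ge\chi^2/2-11\psi^2.$$

Apply $d/dt+\lambda$ to the five terms of $V$. In the first term, the two contributions $\pm\lambda v\cdot Z$ cancel exactly. Up to errors $O(\delta^2|\xi|^2)$, the five results are

$$\begin{aligned}
-\psi(\psi+n\cdot D)&\le-\tfrac34\psi^2+|D|^2,\\
-(\dot\Phi+\Phi)/44&\le-\tfrac1{88}\chi^2+\tfrac14\psi^2,\\
-2|D|^2&,\\
\tfrac18(n\cdot Z)(\psi+n\cdot D)-\tfrac1{16}|Z|^2&\le-\tfrac1{32}|Z|^2+\tfrac14\psi^2+\tfrac14|D|^2,\\
-(\alpha^2+2\alpha\,v\cdot Z)/128&\le-\tfrac1{256}\alpha^2+\tfrac1{64}|Z|^2.
\end{aligned}$$

Their sum is at most $-|\xi|^2/256$. The constants in the errors are absolute, so (4) holds for small $\delta$. ∎

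We fix this $\delta$ from now on.

### 3.2 A System That Records Overrelaxation

Put $\rho=1/(1-\varepsilon)$ and $d=\lceil8/\varepsilon^2\rceil$. Consider a star with $d$ arms of length $\ell$, where $\ell$ is chosen below. The centre carries an unknown $h_0$, and each arm carries its own unknowns $h_1,\ldots,h_\ell$. In the inner product, an unknown at depth $j$ has weight $\rho^j$.

Block 0 is the equation $h_0=1/2$. Each arm has the equations

$$h_{j-1}=h_j\quad(j=1,\ldots,\ell),\qquad h_\ell=0\quad(j=\ell+1).$$

The odd-numbered equations of an arm form one block, and its even-numbered equations form another. This gives $q_0=2d+1$ blocks. Equations in the same block involve disjoint sets of unknowns.

The sum of the squared distances to the blocks is

$$(h_0-\tfrac12)^2+\sum_{\rm arms}\Bigl(\sum_{j=1}^{\ell}\frac{\rho^j}{1+\rho}(h_{j-1}-h_j)^2+\rho^\ell h_\ell^2\Bigr).\tag{5}$$

Let $h^*$ be its minimizer. In the variable $y=h-h^*$ we obtain the *star model*. The value of (5) at $h=0$ is $1/4$, so $|p_i|\le1/2$.

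**Proposition 4** *For a suitable $\ell\le C$, the star model satisfies $\sum_iP_i\succeq(\varepsilon^2/8)I$ and has the following property. Run the row iteration from $y=0$ with parameters in $[0,2-\varepsilon]$. Suppose that the last update with $\omega>1$ uses block 0, and that the parameters of all subsequent updates of the other blocks sum to at most $\varepsilon/16$. Then the final iterate satisfies $|y|\ge\varepsilon/8$.*

*Proof* **Conditioning.** Let $H=(h_1,\ldots,h_\ell)$ be one arm and put $h_{\ell+1}=0$. Then

$$\rho^{j/2}|h_j|\le\sum_{k\ge j}\rho^{-(k-j)/2}\rho^{k/2}|h_k-h_{k+1}|.$$

Young's convolution inequality and $1-\rho^{-1/2}\ge\varepsilon/2$ give

$$\frac{\varepsilon^2}{8}|H|^2\le\frac12\sum_{k=1}^{\ell}\rho^k(h_k-h_{k+1})^2.\tag{6}$$

The right-hand side is at most the contribution of equations $2,\ldots,\ell+1$ of this arm to (5). Together with block 0, this proves the bound on $\sum_iP_i$. It also gives $|H^*|\le C$ for each arm of $h^*$, independently of $\ell$.

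**The minimizer.** Truncating all entries to $[0,1/2]$ does not increase (5), so the entries of $h^*$ lie in that interval. For fixed $h_0$, the minimal contribution of one arm is $h_0^2/R$, where

$$R=\sum_{j=1}^{\ell}(1+\rho)\rho^{-j}+\rho^{-\ell}\le2/\varepsilon.$$

Therefore

$$h_0^*=\frac1{2(1+d/R)}\le\frac1{d\varepsilon}\le\frac\varepsilon8.\tag{7}$$

**An invariant interval.** We show by induction that all entries of $h$ stay in $\mathcal I=[-\varepsilon/8,1+\varepsilon/8]$.

Relaxing an equation $h_{j-1}=h_j$ moves each of its two entries towards the other, by the fractions $\omega\rho/(1+\rho)$ and $\omega/(1+\rho)$ of their distance. Both fractions are at most 1, because $(1+\rho)/\rho=2-\varepsilon$. Block 0 replaces $h_0$ by a convex combination of $h_0$ and $1-h_0$. These operations preserve $\mathcal I$.

The remaining operation is $h_\ell\leftarrow(1-\omega)h_\ell$. To control it, consider one arm on its own. The first equation acts on $H$ as a relaxed projection onto $h_1=\theta$, where $\theta=(h_0+\rho h_1)/(1+\rho)$ is evaluated before the update. By induction, $|\theta|\le2$ at all previous steps.

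Thus $H$ follows an iteration as in Proposition 2, with two projectors and with offsets bounded by an absolute constant. By (6) we may take $\mu=\varepsilon^2/8$. Hence $|H|\le C$, independently of $\ell$, and so $|h_\ell|\le C\rho^{-\ell/2}$. Some $\ell=O(\varepsilon^{-1}\log(1/\varepsilon))$ makes this at most $\varepsilon/8$, which completes the induction.

**The overrelaxed update.** Immediately after an update of block 0 with $1<\omega\le2-\varepsilon$,

$$h_0\ge\tfrac12-(1-\varepsilon)(\tfrac12+\tfrac\varepsilon8)\ge\tfrac38\varepsilon.$$

Later updates of block 0 have $\omega\le1$ and do not decrease $\min\{h_0,1/2\}$. Any other update changes $h_0$ by at most $2\omega$. The final value is therefore at least $\varepsilon/4$. By (7), $|y|\ge h_0-h_0^*\ge\varepsilon/8$. ∎

## 4 The Lower Bound

### 4.1 The Main Result

For a schedule of length $L\ge1$, let $N$ be the first index with $\omega_1+\cdots+\omega_N\ge1/2$. Put $N=1$ if there is no such index. Thus $N\le L$.

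**Theorem 1** *There is an absolute constant $\nu$ with the following property. For every $\varepsilon\in(0,1/2]$ there is a consistent system, with $b\ne0$ and orthonormal columns in each block, such that every schedule with parameters in $[0,2-\varepsilon]$ gives*

$$|x^L-x^\dagger|\ \ge\ \frac{\varepsilon^\nu}{N^2}|x^\dagger|\ \ge\ \frac{\varepsilon^\nu}{L^2}|x^\dagger|.\tag{8}$$

*The dimensions and the condition number of the matrix are at most $\varepsilon^{-\nu}$.*

The system is fixed before the schedule is chosen. Hence (8) also applies to adaptive rules and to every outcome of a randomized rule.

The idea is as follows. If the error is small, copies of the triangle model force all blocks to be used evenly until shortly before the first overrelaxed update. A star model involves only a small fraction of the blocks, so it evolves slowly and remains near its origin. Proposition 4 then excludes the overrelaxed update, unless it comes too late to matter.

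*Proof* **The model.** Put $\eta=\varepsilon/100$. Let $C_1$ be the constant in (12) below; it depends only on $\varepsilon$. Choose $1\le\Delta\le C$ such that $q_0C_1e^{-\Delta/5}\le\eta$. Then choose a multiple $q\le C$ of 3 such that

$$q\ge10q_0,\qquad n_0:=\Bigl\lfloor\frac{q-1}{q_0-1}\Bigr\rfloor\ge\frac{16\Delta}{\varepsilon}.$$

Our model has $q$ blocks and is the direct sum of the following summands.

- For each pair $j<k$, choose a map $\pi:\{1,\ldots,q\}\to\{1,2,3\}$ with equally large fibres, $\pi(j)=1$ and $\pi(k)=2$. Take also the map with these two values exchanged. Each map gives a triangle model in which block $i$ acts as block $\pi(i)$.
- For each $i$, choose $n_0$ disjoint sets of $q_0-1$ indices different from $i$. Each set gives a star model in which $i$ acts as block 0 and the members of the set act as the other blocks. The remaining indices act trivially.

We prove that the quantity in (3) satisfies

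$$\zeta\ge\frac1{CN^2}.\tag{9}$$

Slightly decreasing a parameter that equals 1 does not change $N$. By continuity, we may therefore assume that no parameter equals 1.

Let $k_*$ be the first index with $\omega_{k_*}>1$, or $L+1$ if there is none. For $k<k_*$, assign the duration $t_k=-\log(1-\omega_k)\ge\omega_k$ to update $k$. Place these updates consecutively on $[0,S]$, where $S=\sum_{k<k_*}t_k$, and let $i(s)$ be the block in use at time $s$.

The iterates (2) are interpolated by a path with

$$y'(s)=P_{i(s)}y(s)-p_{i(s)},\qquad y(0)=y_0,\quad y(S)=y_{k_*-1}.$$

The row iteration runs in the direction of decreasing $s$. Each $y(s)$ is itself a row iterate, obtained by shortening one update.

**Step 1: An integral estimate.** Consider any triangle summand. It involves only three different projectors, so Proposition 2 gives $|y(s)|\le C$ in this summand, independently of $q$. Also,

$$|u(s)|\le1+Ce^{-(S-s)}.$$

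Hence $|u|\le5/4$ outside a final interval on which $e^{S-s}\le C$. Outside that interval, (4) gives

$$\bigl(e^{-\lambda s}V(y(s))\bigr)'\ge e^{-\lambda s}|u(s)|^2/300.$$

Inside it, both sides are bounded in modulus by $Ce^{-\lambda S}$. Moreover, $|V(y(S))|\le C$ and $|V(y(0))|\le C\zeta$. Integration yields

$$\int_0^Se^{-\lambda s}|u(s)|^2\,ds\le C(\zeta+e^{-\lambda S}).\tag{10}$$

**Step 2: Overrelaxation cannot occur early.** We claim that

$$\zeta\ge\eta e^{-\lambda S}.\tag{11}$$

Suppose first that $k_*=L+1$. A triangle summand has dimension 7 and projectors of rank 5. The restriction of $T$ to it has determinant $e^{-5S}$. Thus $\|T\|\ge e^{-5S/7}\ge e^{-\lambda S}$, and (11) holds.

Now let $k_*\le L$ and suppose that (11) fails. Put $s_1=\max\{S-\Delta,0\}$. There are $n_0$ star summands in which $i_{k_*}$ is block 0, and their other blocks are disjoint. For one of them, those other blocks occupy total time at most $\Delta/n_0\le\varepsilon/16$ in $[s_1,S]$.

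Let $J$ be the index set of this summand and $Y(s)$ its component of $y(s)$. Proposition 4 gives

$$|Y(s_1)|\ge\varepsilon/8.$$

If $s_1=0$, this contradicts $\zeta<\eta$. We may thus assume that $S>\Delta\ge1$.

By (10) and the failure of (11), every triangle summand satisfies

$$\int_0^Se^{\lambda(S-s)}|u(s)|^2\,ds\le C.$$

Both $u$ and $u'$ are bounded by $C$. Hence each $s$ is an endpoint of a subinterval of $[0,S]$, of length $|u(s)|/(2C)\le1/2$, on which $|u|\ge|u(s)|/2$. It follows that $|u(s)|^3\le Ce^{-\lambda(S-s)}$. Since $\lambda/3>1/5$,

$$|u(s)|\le Ce^{-(S-s)/5}.$$

Let $\tau_j(s)$ be the time spent on block $j$ in $[0,s]$. Integrating $u'=u-v_{\pi(i(s))}$ gives

$$\sum_j\tau_j(s)v_{\pi(j)}=u(0)-u(s)+\int_0^su(\sigma)\,d\sigma.$$

Subtract these identities for the two maps associated with a pair $j<k$. The left-hand side becomes $(\tau_j-\tau_k)(v_1-v_2)$. Since $\sum_j\tau_j(s)=s$, we obtain

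$$|\tau_j(s)-s/q|\le C_1e^{-(S-s)/5}\qquad(1\le j\le q).\tag{12}$$

None of the constants leading to (12) depends on $q$ or $\Delta$.

We return to the chosen star summand. Its offsets sum to zero, so

$$Y(s)=Y(0)-\sum_{j\in J}\bigl(\tau_j(s)-s/q\bigr)p_j+\int_0^sP_{i(\sigma)}Y(\sigma)\,d\sigma.$$

Put $\tau_J=\sum_{j\in J}\tau_j$ and $g(s)=\zeta+\eta e^{-(s_1-s)/5}$. For $0\le\sigma\le s\le s_1$, estimate (12) and the choices of $\Delta$ and $q$ give

$$|Y(s)|\le g(s)+\int_0^s|Y|\,d\tau_J,\qquad \tau_J(s)-\tau_J(\sigma)\le\frac{s-\sigma}{10}+1.$$

By Gronwall's inequality,

$$\begin{aligned}
|Y(s_1)|&\le g(0)e^{\tau_J(s_1)}+\int_0^{s_1}e^{\tau_J(s_1)-\tau_J(\sigma)}g'(\sigma)\,d\sigma\\
&\le3\bigl(\zeta e^{s_1/10}+2\eta\bigr)\le9\eta<\varepsilon/8.
\end{aligned}$$

This contradiction proves (11).

**Step 3: The cost of finitely many updates.** If $S<1$, then (11) already implies (9). Let $S\ge1$. By (10) and (11), any triangle summand satisfies

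$$\int_0^{1/2}|u(s)|^2\,ds\le C\zeta.\tag{13}$$

The parameters before $k_*$ sum to at least $1/2$, since otherwise $t_k\le2\omega_k$ and $S<1$. As $t_k\ge\omega_k$, the interval $[0,1/2]$ consists of at most $N$ pieces on each of which one block is used.

Consider a piece of length $h$, and let $v$ be the vector of its block. The function $\chi=v\cdot u$ satisfies $\chi'=\chi-1$. It is monotone, and $|\chi'|\ge1/2$ wherever $|\chi|\le h/8$. Thus $|\chi|\le h/8$ on at most half of the piece, and the integral of $\chi^2$ over the piece is at least $h^3/128$.

By convexity, the left-hand side of (13) is at least $1/(1024N^2)$. This proves (9).

**Step 4: A single right-hand side.** Let $A\in\mathbb R^{m\times n}$ and $\beta$ belong to the model. There are at most $2q^2$ summands, each of dimension at most $C$. By Section 3, $C^{-1}I\preceq AA^T\preceq qI$. Hence $m$, $n$, $|\beta|$, $\|A\|$ and $\|A^\dagger\|_F$ are all at most $C$. From (3) and (9),

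$$\|G-A^\dagger\|_F\ge\frac{\|A^\dagger\|_F}{CN^2}.\tag{14}$$

Finally take the system with blocks $I_m\otimes A_i$ and right-hand side $\operatorname{vec}I_m$. It is consistent, its blocks have orthonormal columns, and it has the same condition number as $A$. Up to a permutation of the unknowns, $x^L=\operatorname{vec}G$ and $x^\dagger=\operatorname{vec}A^\dagger$. Thus (14) gives (8). ∎

### 4.2 Some Consequences

**Corollary 1** *On the system of Theorem 1, no infinite schedule with parameters in $[0,2-\varepsilon]$ has $x^\dagger$ as a cluster point of its iterates.*

*Proof* Along a fixed schedule, $N$ is eventually independent of $L$. The first inequality in (8) applies. ∎

**Corollary 2** *For every $\varepsilon\in(0,1/2]$ there is a system with orthonormal rows in each block and a unique, nonzero least squares solution such that the following holds. Block Kaczmarz, started at zero with any order and any parameters in $[0,2-\varepsilon]$, has relative error at least $1/(CL^2)$ after $L\ge1$ updates. The dimensions and the condition number are at most $C$.*

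*Proof* With $A$ as in (14), solve $A^TY\approx I_n$ for all columns of $Y$ at once. The least squares solution is $(A^\dagger)^T$. By Proposition 1, the iterate is $G^T$ for the reversed schedule. Now use (14) and $N\le L$. ∎

*Remark 1* A block update equals consecutive point-SOR updates of its orthonormal columns with a common parameter. Theorem 1 therefore also covers the point method with forward or backward cycles and one parameter per cycle. It does not cover parameters chosen independently for every column.

## 5 Sharpness

### 5.1 The Exponent

The rate $L^{-2}$ is attained without overrelaxation, by a schedule that depends on $L$. We use the classical Strang splitting. Symmetric cycles are used for a related purpose in [8] and [11].

**Proposition 5** *Let $A$ have $q$ blocks with orthonormal columns, and let the nonzero eigenvalues of $A^TA$ be at least $\mu>0$. For every $L\ge1$ there is a schedule of length $L$, depending only on $q$, $\mu$ and $L$, with parameters in $[0,1)$, such that*

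$$|x^L-x^\dagger|\le c(q,\mu)L^{-2}|x^\dagger|\qquad\text{for all }b.$$

*Proof* Put $H=A^TA$, and let $E_i$ be the coordinate projector of block $i$. An update multiplies the error $f=x-x^\dagger$ by $I-\omega E_iH$. The matrix $E_iH$ is idempotent. Hence the cycle $1,\ldots,q,q,\ldots,1$ with $\omega=1-e^{-h/2}$ is a Strang splitting, and its matrix is

$$W(h)=e^{-hH}+O(h^3).$$

Here and below, constants depend only on $q$ and $\mu$.

Let $\Pi$ be the orthogonal projector onto $\mathcal R(A^T)$. Both $W(h)$ and $e^{-hH}$ fix $\mathcal N(A)$ pointwise. For $h\le h_0(q,\mu)$ it follows that

$$|\Pi W(h)f|\le e^{-\mu h/2}|\Pi f|,\qquad |(I-\Pi)(W(h)f-f)|=O(h^3)|\Pi f|.$$

Use cycles with $h_j=6/(\mu j)$ for $j=K,K-1,\ldots,j_0$, where $K=\lfloor L/(2q)\rfloor$ and $j_0=\lceil6/(\mu h_0)\rceil$. Give all remaining updates parameter zero. If $K<j_0$, the claim is trivial.

The initial error lies in $\mathcal R(A^T)$. Before the cycle with index $j$,

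$$|\Pi f|\le\Bigl(\frac{j+1}{K+1}\Bigr)^3|x^\dagger|.$$

Each cycle therefore adds $O(K^{-3})|x^\dagger|$ to the null-space component, and the final range component is $O(K^{-3})|x^\dagger|$. Summing over at most $K$ cycles proves the claim. ∎

### 5.2 The Range of the Parameters

No single system can serve for all $\varepsilon$ in Theorem 1. The proof uses two ideas from the literature. Random reflections are centred at the least squares solution [10], [13]. A bounded backward orbit can be combined with contraction, as in the one-dimensional argument of [8].

**Proposition 6** *For every $A$ with orthonormal columns in each block there are $\varepsilon>0$ and an infinite schedule with parameters in $[0,2-\varepsilon]$, both depending on $A$, such that $x^L\to x^\dagger$ geometrically for all $b$.*

*Proof* Let the columns of $B$ span $\mathcal N(A)$. Define $F_{i,\omega}$ with $p_i=A_iB_i$, acting on matrices with columns in $\mathcal R(A)$, equipped with the Frobenius norm. The reflections $F_{i,2}$ generate a group $\Gamma$ of affine isometries.

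The affine hull $U$ of the orbit $\Gamma(0)$ is a linear space. It is preserved by all $F_{i,\omega}$ and, for $\omega\ne1$, by their inverses.

Let $0\ne Y\in U$ and put $\phi(g)=\langle Y,g(0)\rangle$. Since $\sum_ip_i=0$,

$$\phi(g)=\frac1q\sum_i\phi(gF_{i,2}).$$

The function $\phi$ vanishes at the identity. If $\phi\le0$ everywhere, the averaging identity would force $\phi\equiv0$, which is impossible by the definition of $U$. Thus $\phi$ takes a positive value.

By compactness, there are $c>0$ and a finite set $\Gamma_0\subset\Gamma$ such that $\max_{g\in\Gamma_0}\langle Y,g(0)\rangle\ge c|Y|$ on $U$. Now $|g^{-1}(Y)|=|Y-g(0)|$. Hence there is $R$ such that, whenever $|Y|\ge R$, some $g^{-1}$ with $g\in\Gamma_0$ decreases $|Y|^2$ by at least 1.

The map $F=F_{1,1/2}\circ\cdots\circ F_{q,1/2}$ is invertible and has Lipschitz constant $\theta<1$. For every $Y\in U$ with $|Y|\le R+1$, there is consequently a product $w$ of a bounded number of reflections with $|w^{-1}F^{-1}(Y)|\le R$.

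Only finitely many such products occur. If we replace their parameters 2 by $2-\varepsilon$, with $\varepsilon$ small, the same bound holds with $R+1$ in place of $R$. Starting with $Y_0=0$, we obtain products $w_j$ and points $Y_j$ such that

$$Y_j=Fw_j(Y_{j+1}),\qquad |Y_j|\le R+1.$$

Read the schedule from $Fw_0Fw_1\cdots$, from left to right. The composition of its first $L$ maps sends a point of bounded norm to zero. All the maps are nonexpansive and the factors $F$ recur with bounded gaps, so this composition has a geometrically decreasing Lipschitz constant.

By (1), $G^TB\to0$ geometrically. The restriction of $T$ to $\mathcal R(A)$ tends to zero geometrically for the same reason. Thus both $B^T(x^L-x^\dagger)$ and $A(x^L-x^\dagger)$ tend to zero geometrically. ∎

## 6 Conclusion

In the SOR case, the convergence theory of [5] cannot be strengthened to give the minimum-norm solution on all systems by reordering, flagging or varying the parameters within a fixed interval $[0,2-\varepsilon]$. On our example, the best relative error attainable with $L$ updates has exact order $L^{-2}$, and overrelaxation within that interval does not improve the order.

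The example is constructed and is not a tomography matrix. Its number of blocks grows as $\varepsilon\to0$. We do not know whether a fixed number of blocks suffices for all $\varepsilon$.

## Appendix A: Proof of Proposition 2

The induction follows the approach of [6]. The contribution of $\bar y$ to the iterate has norm at most $|\bar y|$. Transpose the remaining contribution as in Proposition 1. It then suffices to prove

$$\Lambda:=\sum_k|r^k-r^{k-1}|\le K_q|r^0|$$

for every finite sequence $r^k=(I-\omega_kP_{i_k})r^{k-1}$.

The length $\Lambda$ is convex in each $\omega_k$ separately. After deleting zero steps, we may therefore assume that every $\omega_k$ equals $2-\varepsilon$. We may also assume that $r^0\in\sum_i\mathcal R(P_i)$.

We use induction on $q$, with $K_0=0$. Divide the sequence into consecutive minimal stretches containing all $q$ indices, possibly followed by an incomplete stretch. A stretch starting at $r$ has length at most $(K_{q-1}+2)|r|$.

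Let $\gamma^2$ be the decrease of $|r|^2$ over a complete stretch. One update decreases $|r|^2$ by $\varepsilon(2-\varepsilon)|P_ir|^2$. Hence $|P_ir|^2\le\gamma^2/\varepsilon$ whenever index $i$ is about to be used.

Let $J$ be the set of indices already used in the stretch, and let $Q_J$ be the orthogonal projector onto $\sum_{j\in J}\mathcal R(P_j)$. Updates with indices in $J$ do not increase $|Q_Jr|$. Immediately before a new index $i$ is used,

$$|Q_{J\cup\{i\}}r|^2\le\mu^{-1}\sum_{j\in J\cup\{i\}}|P_jr|^2\le\mu^{-1}\bigl(q|Q_Jr|^2+\gamma^2/\varepsilon\bigr).$$

After $q$ applications, the final vector of the stretch satisfies $|r|^2\le K'\gamma^2$, where $K'$ is polynomial in $1/(\mu\varepsilon)$ for fixed $q$. Each complete stretch therefore multiplies $|r|^2$ by at most $K'/(1+K')$. Summing the geometric series, we may take $K_q=2(1+K')(K_{q-1}+2)$. ∎
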